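# The Minimax Rate of Distributionally Robust Offline Reinforcement Learning with KL Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in tabular robust Markov decision processes whose uncertainty sets are Kullback–Leibler (KL) balls of radius $\sigma$. The best known upper and lower bounds for this problem differ by polynomial factors, even with a generative model. Let $H$ be the (effective) horizon, let $p$ bound the positive nominal transition probabilities from below, and let $C^\star_{\rm rob}$ be the robust single-policy clipped concentrability coefficient. For every $0<\sigma<\log(1/p)$, a sufficiently large state space and small $\varepsilon$, we prove that the minimax sample complexity is
$$\widetilde\Theta\left(\frac{SC^\star_{\rm rob}H^3}{\varepsilon^2}\left[\min\{\kappa,\,1+H(e^\sigma-1)\}+\frac{\min\{1,\sigma,H\sigma^2\}}{p}\right]\right).$$
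Here $\kappa$ is the largest factor by which the adversary can shrink a probability of size $p$. The result holds for finite-horizon problems (counting episodes), for discounted problems, and for generative models. It is attained without a burn-in cost by robust value iteration on a pessimistically shifted empirical distribution function.

## 1 Introduction

A policy learned from logged data faces two sources of error. The data may cover only part of the state-action space, and the dynamics at deployment may differ from those that produced the data. Distributionally robust offline RL addresses both by seeking the policy with the best worst-case value over a neighborhood of the nominal model.

For KL neighborhoods, Shi and Chi (2024) showed that $\widetilde O\big(SC^\star_{\rm rob}H^4/(P^\star_{\min}\sigma^2\varepsilon^2)\big)$ episodes or transitions suffice after a burn-in period. Here $P^\star_{\min}$ is the smallest positive transition probability under the optimal robust policy. Wang, Deng, Bastian and Zou (2026) recently sharpened the upper and lower bounds for discounted problems with a generative model, but polynomial gaps remain. This paper answers the following question.

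> *How does the sample complexity of KL-robust RL depend jointly on the horizon, the uncertainty level and the smallest transition probability, and can the optimal rate be attained under partial coverage?*

### 1.1 Challenges and premises

- *Two ways to amplify an error.* The adversary can suppress a favorable transition or inflate a rare unfavorable one. These operations magnify estimation errors differently and must be bounded separately.
- *Pessimism for a nonlinear backup.* A sharp penalty depends on an unknown dual variable, and subtracting an estimate of it need not preserve monotonicity. We shift the empirical distribution instead.
- *Accumulation of errors.* A fall into an absorbing bad state happens only once per trajectory. To reach the optimal lower bound, we use a random walk along which rare transitions act many times.

### 1.2 Main contributions

Let $\mathsf{kl}(y,x)$ be the KL divergence of $\mathrm{Ber}(y)$ from $\mathrm{Ber}(x)$, and set
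$$f(x)=\max\{y:\mathsf{kl}(y,x)\le\sigma\},\qquad \underline f(x)=\min\{y:\mathsf{kl}(y,x)\le\sigma\}=1-f(1-x).$$
Our bounds involve the quantities
$$\kappa=\frac{p}{\underline f(p)},\qquad \Gamma=\min\{\kappa,\,1+H(e^\sigma-1)\},\qquad \omega=\min\{1,\sigma,H\sigma^2\}.$$
One has $\kappa\le2$ if $\sigma\le p/8$, and $\kappa=\infty$ exactly when $\sigma\ge\log\frac1{1-p}$. Let $n$ be the number of episodes or transitions divided by $SC^\star_{\rm rob}$, and define
$$\mathcal E_p(n)=\min\left\{H,\ \sqrt{H^3\left(\frac{\Gamma}{n}+\frac{\omega}{1+np}\right)}\right\}.\tag{1}$$

- **Upper bounds.** Given $p$, our algorithm has suboptimality $\widetilde O(\mathcal E_p(n))$ at every sample size. Without knowledge of $p$, it achieves this bound with $p=P^\star_{\min}$ under the burn-in condition of Shi and Chi (Theorems 1 and 3).
- **Lower bounds.** For $\sigma\le\log\frac1{2p}$, no algorithm improves on $\mathcal E_p(n)$ by more than logarithmic factors at any sample size. The same holds for all $\sigma<\log\frac1p$ once $n$ is large (Theorems 2 and 4). These bounds assume $S\ge H$, together with $SC^\star_{\rm rob}\gtrsim H$ (discounted) or $SC^\star_{\rm rob}\gtrsim H^2$ (finite horizon).

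Table 1 lists the resulting sample complexities.

| Uncertainty level | Upper bound, Shi and Chi | Upper bound, Wang et al. (2026) | Minimax rate (this work) |
|---|---|---|---|
| $\sigma\le p/8$ | $H/(p\sigma^2)$ | $1+H\sqrt\sigma$ | $1$ |
| $2p\le\sigma\le1/H$ | $H/(p\sigma^2)$ | $\sqrt\sigma/p$ † | $1+H\sigma^2/p$ |
| $\max\{2p,1/H\}\le\sigma\le1$ | $H/(p\sigma^2)$ | $H\sqrt\sigma+\sqrt\sigma/p$ † | $H\sigma+\sigma/p$ |
| $1\le\sigma<\log(1/p)$ | $H/(p\sigma^2)$ | $He^\sigma+1/p$ | $He^\sigma+1/p$ |

*Table 1: Sample complexity for small $\varepsilon$, in units of $SC^\star_{\rm rob}H^3/\varepsilon^2$ and up to logarithms. The third column requires a generative model, for which $C^\star_{\rm rob}$ is replaced by $A$. † More precisely, $\sqrt\sigma/p$ stands for $\min\{e^{\sigma/p},\sqrt\sigma/p\}$.*

**Comparison with prior art under full coverage.** In the units of Table 1, the lower bounds of Shi and Chi are $1$ for $\sigma\lesssim1/H$ and $1/(Hp\sigma^2)$ for $\sigma\asymp\log(1/p)$. Wang et al. (2026) state the lower bound $1+H\sigma e^\sigma+\sigma^2/(Hp)$ for $1/H\le\sigma<\log(1/p)$.

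Our results improve both sides polynomially. For example, if $p=H^{-3}$ and $\sigma=H^{-1}$, the earlier bounds place the complexity between $1$ and $H^{5/2}$, and the answer is $H^2$.

Theorem 3 also shows that the non-robust rate persists whenever $\sigma\le p/8$, however long the horizon. Thus a lower bound of order $H\sigma\gg1$ can only be witnessed by kernels with a positive entry below $8\sigma$. The term $H\sigma e^\sigma$ above must be read with this restriction.

### 1.3 Related works

**Offline RL.** Li et al. (2024) settled the non-robust problem. We use their subsampling lemma and the structure of their self-bounding analysis, which builds on the total-variance argument of Azar et al. (2013). Our leave-one-out step is a variant of that of Agarwal et al. (2020), which Shi and Chi (2024) adapted to robust RL.

**Distributionally robust RL.** Generative-model bounds that stay finite as $\sigma\to0$ appear in Wang et al. (2024) and Li et al. (2025). Shi et al. (2023) studied total variation and $\chi^2$ balls, and showed that robustness can force an $H^4$ rate. The idea of controlling the fluctuation of the KL backup by the variance under the worst-case kernel appears in Wang et al. (2026). Lemma 3 is a sharper estimate of this kind. Blanchet et al. (2023) proposed taking a worst case over statistically plausible nominal models.

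**Confidence bounds for risk measures.** Shifted empirical distribution functions are used by Thomas and Learned-Miller (2019), Keramati et al. (2020) and Liang and Luo (2023). We apply this device with a Bernstein-type band.

### 1.4 Notation and paper organization

We write $PV$ for the mean of a vector $V$ under a distribution $P$, and $p_P$ for the smallest positive entry of $P$. Squares of vectors are entrywise. The symbols $c_0,c_1,c_2$ denote positive universal constants, and $\lesssim$ hides such a constant.

Sections 2 and 3 treat finite-horizon problems, and Section 4 treats discounted problems. All proofs are in the appendices.

## 2 Problem formulation: episodic finite-horizon RMDPs

### 2.1 Distributionally robust MDPs

A robust MDP (RMDP) has $S$ states, $A$ actions, horizon $H\ge2$, known rewards $r_h(s,a)\in[0,1]$ and an unknown nominal kernel $P^0$. The uncertainty set $\mathcal U^\sigma(P^0)$ consists of all kernels $Q$ with $\mathsf{KL}(Q_{h,s,a}\|P^0_{h,s,a})\le\sigma$ for every $(h,s,a)$. The robust value $V_h^{\pi,\sigma}$ of a policy $\pi$ is the infimum of its ordinary value over this set.

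Write $R_P(V)=\min\{QV:\mathsf{KL}(Q\|P)\le\sigma\}$. There is a deterministic optimal policy $\pi^\star$, and
$$V_h^{\star,\sigma}(s)=\max_a\big\{r_h(s,a)+R_{P^0_{h,s,a}}(V_{h+1}^{\star,\sigma})\big\}.$$
The value of a deterministic policy $\pi$ satisfies the same equation with $a=\pi_h(s)$ (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Let $F$ be the distribution function of $V$ under $P$. Duality (Hu and Hong, 2013, Theorem 1) gives
$$R_P(V)=\sup_{\lambda>0}G_F(\lambda),\qquad G_F(\lambda):=-\lambda\log\int e^{-t/\lambda}\,dF(t)-\lambda\sigma.\tag{2}$$

### 2.2 Distributionally robust offline RL

The data are $K$ independent episodes generated under $P^0$ by a behavior policy $\pi^{\rm b}$ from an initial distribution $\rho^{\rm b}$. Their occupancy distribution is $d_h^{\rm b}(s,a)$. Given a test distribution $\rho$, we want a policy $\widehat\pi$ with small $V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)$.

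Let $d_h^{\star,Q}$ be the occupancy distribution of $\pi^\star$ under $Q$, started from $\rho$.

**Assumption 1** (Shi and Chi, 2024). With the convention $0/0=0$,
$$C^\star_{\rm rob}:=\max_{h,s,a}\ \max_{Q\in\mathcal U^\sigma(P^0)}\frac{\min\{d_h^{\star,Q}(s,a),1/S\}}{d_h^{\rm b}(s,a)}<\infty.$$

Note that $SC^\star_{\rm rob}\ge1$.

## 3 Algorithm and theory: episodic finite-horizon RMDPs

### 3.1 Building an empirical nominal MDP

Fix $\delta\in(0,1)$ and put $\iota=10\log(2KHSA/\delta)$. We preprocess the episodes by the two-fold subsampling of Li et al. (2024), with failure parameter $\delta/16$. Let $N_h(s,a)\le K$ count the retained transitions from $(h,s,a)$, and let $\widehat P^0_{h,s,a}$ be their empirical next-state distribution.

**Lemma 1** (Li et al., 2024; see Shi and Chi, 2024, Lemma 1). *The subsample can be coupled with a dataset in which, given the counts, the next states are independent draws from the corresponding rows of $P^0$. With probability at least $1-\delta/2$, the two datasets agree and, for all $(h,s,a)$,*
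$$N_h(s,a)\ge Kd_h^{\rm b}(s,a)/8-5\sqrt{Kd_h^{\rm b}(s,a)\,\iota}.$$

On this event,
$$N_h(s,a)\ge Kd_h^{\rm b}(s,a)/16\quad\text{whenever}\quad Kd_h^{\rm b}(s,a)\ge6400\,\iota.\tag{3}$$

### 3.2 DRVI-CDF: robust value iteration with a shifted distribution function

The algorithm has one parameter, a threshold $n_0\ge1$. For a count $k\ge1$ and $x\in[0,1]$, define
$$g_k(x)=\begin{cases}0,&\text{if }x=0\text{ and }k\ge n_0,\\[2pt] \min\big\{1,\ x+3\sqrt{x(1-x)\iota/k}+4\iota/k\big\},&\text{otherwise.}\end{cases}$$
The second expression is concave and is maximized at $x=1$. Hence $g_k$ is nondecreasing.

Let $\widehat P$ be an empirical distribution of $k$ samples, and let $V\in[0,H]^S$. Then
$$\widetilde F(t)=g_k\big(\widehat P(V\le t)\big)\,\mathbf 1\{t\ge0\}$$
is the distribution function of a law on $[0,H]$. The pessimistic backup is
$$\widehat R(V)=\sup_{\lambda>0}G_{\widetilde F}(\lambda),\tag{4}$$
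with $\widehat R=0$ if $k=0$. It requires one sort and one scalar concave maximization.

The shift moves mass toward low values. Below the threshold, it also places mass at zero to allow for unseen successors. From the threshold on, it trusts the observed support.

> **Algorithm 1 (DRVI-CDF).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, let $\widehat R_{h,s,a}$ be (4) computed from $\widehat P^0_{h,s,a}$, and set
> $$\widehat V_h(s)=\max_a\big\{r_h(s,a)+\widehat R_{h,s,a}(\widehat V_{h+1})\big\}.$$
> Output a maximizing action as $\widehat\pi_h(s)$.

### 3.3 Performance guarantees

Let $P^\star_{\min}$ be the smallest positive entry of the rows $P^0_{h,s,\pi_h^\star(s)}$. Let $P^{\rm b}_{\min}$ be the smallest positive entry of the rows with $d_h^{\rm b}(s,a)>0$. Let $d^{\rm b}_{\min}$ be the smallest positive value of $d_h^{\rm b}(s,a)$.

**Theorem 1.** *Let $\sigma>0$ and $n=K/(SC^\star_{\rm rob})$. Suppose that one of the following holds:*

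*(a) $0<p\le P^{\rm b}_{\min}$ and $n_0=5\iota/p$;*

*(b) $p=P^\star_{\min}$, $n_0=1$ and $K\ge c_1\iota/(d^{\rm b}_{\min}P^{\rm b}_{\min})$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)\le c_0\,\iota\,\mathcal E_p(n).$$
*If $\sigma\ge\log(1/p)$, the left side is also at most $c_0H^2\iota/(np)$.*

Case (a) places no condition on $K$. Case (b) needs no knowledge of the model and has the hypotheses of Shi and Chi's Theorem 1, up to the argument of the logarithm. The last assertion shows that the $1/\varepsilon^2$ term disappears once $\sigma\ge\log(1/p)$. Wang et al. (2026) characterized that regime for generative models.

For the lower bounds, put $\Lambda=\sigma+\log(H(n+2))$ and consider the condition
$$0<\sigma\le\log\frac1{2p},\qquad\text{or}\qquad 0<\sigma<\log\frac1p\ \text{ and }\ n\ge\frac1{p(1-pe^\sigma)^2}.\tag{5}$$

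**Theorem 2.** *Let $H\ge64$, $S\ge H$, $A\ge3$, $SC\ge4H^2$, $p\in(0,1/4]$ and $n=K/(SC)$, and assume (5). There is a finite family of RMDPs $\{\mathcal M_\theta\}$ with common rewards and common $\rho,\rho^{\rm b},\pi^{\rm b}$, such that every positive nominal transition probability is at least $p$, $C^\star_{\rm rob}\le C$, and*
$$\inf_{\widehat\pi}\max_\theta\ \mathbb P_\theta\left\{V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)\ge\frac{c_2\,\mathcal E_p(n)}{\Lambda^2}\right\}\ge\frac18.$$
*The infimum is over all estimators that return a possibly randomized Markov policy.*

Since $\sigma<\log(1/p)$, the factor $\Lambda$ is logarithmic. The two theorems therefore identify the minimax suboptimality over this class up to logarithmic factors.

## 4 Robust offline RL for discounted infinite-horizon RMDPs

### 4.1 Background and data collection

Let $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. Rewards, kernels and policies are now stationary. The robust Bellman equations have $\gamma R$ in place of $R$, and their solutions are unique.

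The data are $N$ independent transitions with $(s,a)\sim d^{\rm b}$ and $s'\sim P^0_{s,a}$. We define $P^\star_{\min}$, $P^{\rm b}_{\min}$, $d^{\rm b}_{\min}$ and $C^\star_{\rm rob}$ as before, using the normalized discounted occupancy of $\pi^\star$. We also consider the *generative model*, which supplies $n$ independent samples from each pair, so that $N=nSA$.

### 4.2 DRVI-CDF for discounted RMDPs

> **Algorithm 2.** Set $\iota=10\log(2NHSA/\delta)$ and form $\widehat R_{s,a}$ by (4) from the $N(s,a)$ samples at $(s,a)$. Starting from $V_0=0$, apply
> $$(\widehat{\mathcal T}V)(s)=\max_a\big\{r(s,a)+\gamma\widehat R_{s,a}(V)\big\}$$
> for $M=\lceil H\log(NH)\rceil$ iterations. Output the policy $\widehat\pi$ that attains the maximum at $V_M$.

### 4.3 Performance guarantees

**Theorem 3.** *Theorem 1 holds for Algorithm 2 and the gap $V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)$, with $K$ replaced by $N$. With a generative model, it holds for $\|V^{\star,\sigma}-V^{\widehat\pi,\sigma}\|_\infty$, with $n=N/(SA)$ and $d^{\rm b}\equiv1/(SA)$.*

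**Theorem 4.** *Let $H\ge64$, $S\ge H$, $A\ge2$, $SC\ge H$, $p\in(0,1/4]$ and $n=N/(SC)$, and assume (5). Then the conclusion of Theorem 2 holds for a family of discounted RMDPs with a common data distribution $d^{\rm b}$. It also holds for the generative model, with $n=N/(SA)$.*

## 5 Conclusion

The statistical cost of KL robustness has two parts. Suppression of favorable transitions contributes $\Gamma$, and inflation of rare unfavorable ones contributes $\omega/p$. Both are unavoidable, and a single algorithm attains their sum under partial coverage.

We have not determined the exact logarithmic factors, the rate when $S$ or $SC^\star_{\rm rob}$ is below the thresholds of Theorems 2 and 4, or the optimal offline rate outside condition (5).

## References

- Agarwal, A., Kakade, S. and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
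- Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Blanchet, J., Lu, M., Zhang, T. and Zhong, H. (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.
- Hu, Z. and Hong, L. J. (2013). Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.
- Keramati, R., Dann, C., Tamkin, A. and Brunskill, E. (2020). Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*.
- Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52.
- Li, Z., Wang, S. and Si, N. (2025). Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.
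- Liang, H. and Luo, Z.-Q. (2023). A distribution optimization framework for confidence bounds of risk measures. arXiv:2306.07059.
- Ng, A., Harada, D. and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53.
- Shi, L. and Chi, Y. (2024). Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. *JMLR*, 25. arXiv:2208.05767.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Thomas, P. and Learned-Miller, E. (2019). Concentration inequalities for conditional value at risk. *ICML*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
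- Wang, S., Si, N., Blanchet, J. and Zhou, Z. (2024). Sample complexity of variance-reduced distributionally robust Q-learning. *JMLR*, 25.
- Wang, Y., Deng, Z., Bastian, N. D. and Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. *NeurIPS*. arXiv:2611.33592.

## A Preliminaries

### A.1 Bernoulli KL balls

The set $\{(x,y):\mathsf{kl}(y,x)\le\sigma\}$ is convex. Hence $f$ is concave and $\underline f$ is convex, and both vanish at zero. It follows that $f(x)/x$ is nonincreasing and $\underline f(x)/x$ is nondecreasing. In particular, $\kappa$ and $\Gamma$ are nonincreasing in $p$.

**Lemma 2.** *Let $0<x<z\le e^{-\sigma}$ and $\beta=(z-x)f(z)/z$. Then*
$$f(z)-f(x)\ge\frac{\beta}{2\log\big(e^2/(x\beta)\big)}.$$

*Proof.* For $q\in(0,e^{-\sigma})$, the number $y=f(q)\in(q,1)$ solves $\mathsf{kl}(y,q)=\sigma$. Put $t=\log\frac{y(1-q)}{q(1-y)}>0$. Implicit differentiation gives
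$$f'(q)=\frac{y-q}{q(1-q)t}=\frac yq\cdot\frac{1-e^{-t}}t\ge\frac{y}{q(1+t)}.$$
For $q\in(x,z)$ this yields
$$f'(q)\Big(1+\log\frac1x+\log\frac1{1-f(q)}\Big)\ge\frac{f(z)}z.$$
Let $\tau=f(z)-f(x)$. The integral of $\log\frac1{1-y}$ over a subinterval of $[0,1]$ of length $\tau$ is at most $\tau\log(e/\tau)$. Integrating over $q$ therefore gives
$$\tau\log\frac{e^2}{x\tau}\ge\beta.$$
The left side is strictly increasing in $\tau\in(0,1]$. With $\ell=\log\frac{e^2}{x\beta}\ge2$, its value at $\beta/(2\ell)$ is $\beta(\ell+\log(2\ell))/(2\ell)\le\beta$. Hence $\tau\ge\beta/(2\ell)$. ∎

### A.2 Properties of the robust Bellman operator

Fix $P$ and $V\in[0,H]^S$. Let $v_0$ be the minimum of $V$ on the support of $P$.

If $P(V=v_0)\ge e^{-\sigma}$, then $P(\cdot\mid V=v_0)$ is feasible and $R_P(V)=v_0$. We call this the *degenerate case*.

Otherwise, consider
$$Z=Pe^{-V/\lambda},\qquad L=e^{-V/\lambda}/Z,\qquad Q(s)=L(s)P(s).$$
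As $\lambda$ decreases from $\infty$ to $0$, $\mathsf{KL}(Q\|P)$ moves continuously from $0$ to $-\log P(V=v_0)>\sigma$. Choose $\lambda$ with $\mathsf{KL}(Q\|P)=\sigma$. Then $QV=-\lambda\log Z-\lambda\sigma=G_F(\lambda)$, so $Q$ and $\lambda$ are primal and dual optimal in (2). Since $QV\ge0$ and $Z\ge e^{-H/\lambda}$, we also have $\lambda\le H/\sigma$.

**Lemma 3.** *In the nondegenerate case, if $0<p\le p_P$, then*
$$\lambda^2\operatorname{Var}_P(L)\lesssim(\Gamma+\omega/p)\big(\operatorname{Var}_Q(V)+H\big).$$

*Proof.* We work on the support of $P$. It has at least two points, so $p\le1/2$. Put $\mathsf v=\operatorname{Var}_Q(V)$ and $\ell=\max L$. Since $\mathbb E_Q\log L=\sigma$, we have $e^\sigma\le\ell$ and
$$\mathsf v=\lambda^2\,\mathbb E_Q(\log L-\sigma)^2.\tag{6}$$
Let $\varphi(x)=x\log x-x+1$. Then $\mathbb E_P\varphi(L)=\sigma$, and Taylor's theorem gives
$$(x-1)^2\le2\max\{x,1\}\varphi(x).\tag{7}$$
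Combining (7) with $p\varphi(\ell)\le\sigma$ and $\ell\le1/p$ shows that
$$\ell\le2+2\min\{\sigma,1\}/p.\tag{8}$$

*Bounded likelihood ratios.* We have $|L-e^\sigma|\le\ell\,|\log L-\sigma|$. By (6),
$$\lambda^2\operatorname{Var}_P(L)\le\lambda^2\,\mathbb E_P(L-e^\sigma)^2\le\frac{\ell^2}{\min L}\,\mathsf v.$$
If $\lambda\ge H$, then $L\in[1/e,e]$ and this is at most $e^3\mathsf v$.

If $\Gamma=\kappa$, then $\kappa<\infty$, so $\sigma\le2p$ and $\ell\le6$. Data processing gives $Q(s)\ge\underline f(P(s))\ge P(s)/\kappa$. The bound is then at most $36\kappa\mathsf v$.

*The remaining case.* Suppose $\lambda<H$ and $\Gamma=1+H(e^\sigma-1)$. Then $\lambda^2\sigma\le H^2\min\{\sigma,1\}$. Let $B=\{\log L\le\sigma+1\}$. By (7) and $e^\sigma\min\{\sigma,1\}\le2(e^\sigma-1)$,
$$\lambda^2\,\mathbb E_P[(L-1)^2;B]\le2e^{\sigma+1}\lambda^2\sigma\le4eH\Gamma.$$
On $B^c$ we have both $(L-1)^2\le\ell L(\log L-\sigma)^2$ and $(L-1)^2\le2\ell\varphi(L)$. Hence
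$$\lambda^2\,\mathbb E_P[(L-1)^2;B^c]\le\ell\min\{\mathsf v,2H^2\sigma\}\le2\ell\min\{1,H\sigma\}(\mathsf v+H).$$
Since $\min\{\sigma,1\}\min\{1,H\sigma\}=\omega$, (8) bounds this by $4(1+\omega/p)(\mathsf v+H)$. Adding the two parts proves the lemma. ∎

**Lemma 4.** *The backup (4) satisfies $0\le\widehat R(V)\le\max V$ and $|\widehat R(V)-\widehat R(V')|\le\|V-V'\|_\infty$.*

*Proof.* Assume $k\ge1$. The law $\widetilde F$ is supported on $[0,\max V]$, which gives the first claim. Let $c=\|V-V'\|_\infty$. Monotonicity of $g_k$ gives $\widetilde F_V(t+c)\ge\widetilde F_{V'}(t)$ for all $t$. Thus $G_{\widetilde F_V}(\lambda)\le G_{\widetilde F_{V'}}(\lambda)+c$ for every $\lambda$. Take suprema and then exchange $V$ and $V'$. ∎

### A.3 Concentration inequalities

We first record a standard comparison between a tail integral and a variance.

**Lemma 5.** *Let $X$ have distribution function $F$ and standard deviation $\varsigma$, and put $\nu=F(1-F)$. For $u\in(0,1]$,*
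$$\int\sqrt{\nu(t)}\,\mathbf 1\{\nu(t)\ge u\}\,dt\le\varsigma\big(2+\sqrt{\log(1/u)}\big).$$

*Proof.* We may assume $\varsigma>0$. Let $q(r)=\mathbb P(|X-\mathbb EX|\ge r)\le\varsigma^2/r^2$. Since $\nu(t)\le q(|t-\mathbb EX|)$, the integral is at most
$$2\varsigma+2\int_\varsigma^{\varsigma/\sqrt u}\sqrt{q(r)}\,dr.$$
Apply Cauchy–Schwarz, using $\int_0^\infty rq(r)\,dr=\varsigma^2/2$ and $\int_\varsigma^{\varsigma/\sqrt u}dr/r=\frac12\log(1/u)$. ∎

The next lemma is a Bernstein inequality for the robust backup. The role of $\iota/k$ is played by
$$\psi(k)=\min\left\{1,\ \iota^2\Big(\frac\Gamma k+\frac\omega{1+kp}\Big)\right\},\qquad\psi(0)=1.$$

**Lemma 6.** *Fix $V\in[0,H]^S$. Form $\widehat R$ from $k$ independent samples of $P$, where $1\le k\le e^\iota$. Assume that $k\ge n_0$ implies $kp_P\ge5\iota$. With probability at least $1-2Se^{-\iota}$, the following hold.*

*(i) $\widehat R(V)\le R_P(V)$.*

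*(ii) Suppose also that $0<p\le p_P$, and that $k<n_0$ implies $kp\le5\iota$. Then, for a minimizer $Q$ in the definition of $R_P(V)$,*
$$R_P(V)-\widehat R(V)\lesssim\sqrt{\psi(k)\big(\operatorname{Var}_Q(V)+H\big)}+H\psi(k).\tag{9}$$
*If in addition $\sigma\ge\log(1/p)$, the left side is at most $H\mathbf 1\{k<n_0\}$.*

*For $k=0$, all conclusions hold without any hypothesis.*

*Proof.* The left side of (9) never exceeds $H$. This settles $k=0$, and it lets us assume $\psi(k)<1$ when proving (9).

**Step 1: the confidence band.** Let $F$ and $\widehat F$ be the true and empirical distribution functions of $V$. Put
$$u=\iota/k,\qquad \nu=F(1-F),\qquad \widehat\nu=\widehat F(1-\widehat F),\qquad D=|\widehat F-F|.$$
There are at most $S$ nonempty sets $\{V\le t\}$. By Bernstein's inequality, with the stated probability, $D\le\sqrt{2\nu u}+u$ for all $t$. Since $|\nu-\widehat\nu|\le D$,
$$D\le\sqrt{2\widehat\nu u}+D/2+2u\qquad\text{and}\qquad\widehat\nu\le(\sqrt\nu+\sqrt u)^2.$$
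In particular, $D\le3\sqrt{\widehat\nu u}+4u$.

If $k\ge n_0$ and $\widehat F(t)=0$, then $F(t)\le4u<p_P$, so $F(t)=0$. In all cases, therefore,
$$0\le\widetilde F-F\le5\sqrt{\nu u}+8u.$$
The first inequality and (2) prove (i).

If $k\ge n_0$, then $\widetilde F=F$ wherever $F\in\{0,1\}$, and $\nu\ge p_P/2\ge u$ elsewhere. Consequently,
$$\widetilde F-F\le13\sqrt{\nu u}\,\mathbf 1\{\nu\ge u\}+13u\,\mathbf 1\{k<n_0\}.\tag{10}$$
For any $\lambda>0$, integration by parts and $\log x\le x-1$ give
$$G_F(\lambda)-G_{\widetilde F}(\lambda)\le\int_0^H\frac{e^{-t/\lambda}}{Pe^{-V/\lambda}}\,(\widetilde F-F)(t)\,dt.\tag{11}$$

**Step 2: the case $k\ge n_0$.** In the degenerate case, $\widetilde F$ vanishes below $v_0$, so $\widehat R(V)\ge v_0=R_P(V)$. This case always applies when $\sigma\ge\log(1/p)$, which proves the last claim of (ii).

Otherwise, use the optimal $\lambda$ in (11) and insert (10). Change variables by the increasing map $t\mapsto-\lambda e^{-t/\lambda}/Z$. Its derivative is the weight in (11), and it turns $F$ into the distribution function of $-\lambda L$. Lemma 5 and $\log(1/u)\le\iota$ give
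$$R_P(V)-\widehat R(V)\lesssim\iota\sqrt{\lambda^2\operatorname{Var}_P(L)/k}.$$
Apply Lemma 3 with $p_P$ in place of $p$. Then (9) follows, because $\Gamma$ is nonincreasing in $p$ and $1/(kp_P)\le2/(1+kp)$.

**Step 3: the case $k<n_0$.** The function $\lambda\mapsto G_F(\lambda)+\lambda\sigma$ is nondecreasing by the power mean inequality. Hence $G_F(\lambda+H)\ge G_F(\lambda)-H\sigma$. At $\lambda+H$, the weight in (11) is at most $e$. Taking the supremum over $\lambda$ and using (10) and Lemma 5, we get
$$R_P(V)-\widehat R(V)\lesssim H\sigma+\iota\sqrt{\operatorname{Var}_P(V)/k}+H\iota/k.$$
Entrywise, $P\le2Q+2(\sqrt P-\sqrt Q)^2$, and $\sum(\sqrt P-\sqrt Q)^2\le\mathsf{KL}(Q\|P)\le\sigma$. Therefore
$$\operatorname{Var}_P(V)\le\mathbb E_P(V-QV)^2\le2\operatorname{Var}_Q(V)+2H^2\sigma.$$
Using the trivial bound $H$ when $\sigma>1$, we obtain
$$R_P(V)-\widehat R(V)\lesssim\iota\sqrt{\operatorname{Var}_Q(V)/k}+H\iota^2/k+H\min\{\sigma,1\}.$$
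Finally, $H\min\{\sigma,1\}\le\sqrt{H\omega}+H\omega$, and $kp\le5\iota$ implies $\omega\le6\psi(k)$. This proves (9). ∎

## B Analysis: episodic finite-horizon RMDPs

### B.1 Proof of Theorem 1

Work with the independent dataset of Lemma 1, and condition on counts that satisfy (3). The vector $\widehat V_{h+1}$ lies in $[0,H]^S$ by Lemma 4, and it is independent of the transitions at step $h$.

The first hypothesis of Lemma 6 holds at every sampled triple. In case (a) this follows from the choice of $n_0$. In case (b) it follows from (3) with $c_1=6400$. The hypotheses of part (ii) hold at every sampled triple $(h,s,\pi_h^\star(s))$.

By a union bound, all the corresponding conclusions for $V=\widehat V_{h+1}$ hold with conditional probability at least $1-\delta/2$. We work on this event.

**Step 1: pessimism.** Lemma 6(i) and backward induction give $\widehat V_h\le V_h^{\widehat\pi,\sigma}$.

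Let $Q_h$ be the matrix whose row $s$ is the minimizer from Lemma 6(ii) at $(h,s,\pi_h^\star(s))$. Let $b_h(s)\ge0$ be the corresponding left side of (9), and write $r_h^\star(s)=r_h(s,\pi_h^\star(s))$. Then
$$\widehat V_h\ge r_h^\star+Q_h\widehat V_{h+1}-b_h,\qquad V_h^{\star,\sigma}\le r_h^\star+Q_hV_{h+1}^{\star,\sigma}.\tag{12}$$
Set $d_1=\rho$ and $d_{h+1}=d_hQ_h$. Subtracting and iterating yields
$$V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)\le E:=\sum_{h=1}^H\langle d_h,b_h\rangle.$$

**Step 2: concentrability.** We use three properties of $\psi$:

- it is nonincreasing;
- $\psi(\alpha k)\le\psi(k)/\alpha$ for $\alpha\in(0,1]$;
- $\psi(k)\ge\min\{1,\iota/k\}$.

Together with (3), they give $\psi(N_h(s,a))\le6400\,\psi(Kd_h^{\rm b}(s,a))$ for every triple.

The distribution $d_h$ is the state occupancy of $\pi^\star$ under a kernel in $\mathcal U^\sigma(P^0)$. Assumption 1 thus gives $Kd_h^{\rm b}(s,\pi_h^\star(s))\ge n\min\{Sd_h(s),1\}$. Hence
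$$\sum_sd_h(s)\,\psi\big(N_h(s,\pi_h^\star(s))\big)\lesssim\psi(n)\sum_s\max\{1/S,d_h(s)\}\le2\psi(n).\tag{13}$$

**Step 3: total variance.** Put
$$\mathsf v_h=Q_h\widehat V_{h+1}^2-(Q_h\widehat V_{h+1})^2,\qquad D_h=\widehat V_h-Q_h\widehat V_{h+1}.$$
By (12), $D_h\ge-b_h$. Thus $\widehat V_h^2-(Q_h\widehat V_{h+1})^2\le2H(D_h+b_h)$, and
$$\mathsf v_h\le\big(Q_h\widehat V_{h+1}^2-\widehat V_h^2\big)+2H(D_h+b_h).$$
Average against $d_h$ and sum over $h$. The first term telescopes to a nonpositive number, while $\sum_h\langle d_h,D_h\rangle=\langle\rho,\widehat V_1\rangle\le H$. Therefore
$$\sum_h\langle d_h,\mathsf v_h\rangle\le2H(H+E).$$

**Step 4: finishing up.** By (9), (13) and Cauchy–Schwarz,
$$E\lesssim H\sqrt{\psi(n)(H+E)}+H^2\psi(n).\tag{14}$$
Solving for $E$ gives $E\lesssim\sqrt{H^3\psi(n)}+H^2\psi(n)$. The first term dominates when $H\psi(n)\le1$, and the suboptimality never exceeds $H$. It is therefore at most a constant times
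$$\min\big\{H,\sqrt{H^3\psi(n)}\big\}\le\iota\,\mathcal E_p(n).$$

Suppose finally that $\sigma\ge\log(1/p)$. Lemma 6 gives $b_h(s)\le H\psi_0(N_h(s,\pi_h^\star(s)))$, where $\psi_0(k)=\min\{1,5\iota/(kp)\}$. This function has the three properties in Step 2, so (13) holds for it. Hence $E\lesssim H^2\iota/(np)$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Construction of hard problem instances

**Parameters.** Put $T=\lfloor H/32\rfloor\ge2$ and $\bar n=\max\{n,2,e^\sigma\}$. For $z\in(0,1)$, let $\xi=\frac1{10}\sqrt{z(1-z)/\bar n}$. Call $z$ *admissible* if
$$1/\bar n\le z\le\min\{1-p,\ e^{-\sigma},\ 1-1/H\}\qquad\text{and}\qquad z-\xi\ge p.$$
The first condition implies $\xi\le z/10$, so the second is automatic when $z\ge2p$.

Fix an admissible $z$, and define
$$y=f(z),\qquad w=y(1-y)+1/T,\qquad\Delta=\big\lceil\sqrt{T/w}\big\rceil.$$
Then $\Delta\le T$ and $\Delta\le2\sqrt{T/w}$. By continuity, there is $x\in[z-\xi,z)$ such that
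$$\tau:=f(z)-f(x)=\min\Big\{f(z)-f(z-\xi),\ \frac1{200\Delta}\Big\}.\tag{15}$$

**States and transitions.** The main states form a *ladder* $\{-6T,\dots,6T\}$. A ladder state $i$ is *active* if $|i|\le5T$. Its two successors are
$$i^+=i+\lfloor y\Delta\rfloor,\qquad i^-=i^+-\Delta.$$
The parameter $\theta$ has one bit $\theta_{h,i}$ for each step $h$ and each active state $i$. The nominal transitions are as follows.

- At an active state, action $\theta_{h,i}$ leads to $i^-$ with probability $x$, and action $1-\theta_{h,i}$ does so with probability $z$. Otherwise the next state is $i^+$.
- At an inactive ladder state, actions $0$ and $1$ leave the state unchanged.
- Every action $a\ge2$ *quits*: it leads to an absorbing sink.
- Each ladder state $i$ has a *waiting state*, at which action $0$ stays and action $1$ moves to $i$.

This uses $24T+3\le H\le S$ states. Any further states are absorbing and unreachable. Every positive transition probability is at least $p$. The test distribution $\rho$ is the point mass at ladder state $0$.

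Let $Q^\theta$ be the kernel obtained by replacing $x$ with $y-\tau$ and $z$ with $y$. It belongs to the uncertainty set.

**Rewards and optimal values.** We choose the rewards by potential shaping (Ng et al., 1999), so that the optimal value is linear on the ladder. Let $m(i)=\lfloor y\Delta\rfloor-(y-\tau)\Delta$ at active states, and $m(i)=0$ at inactive ones. This is the mean displacement under $Q^\theta$ of the better action, and $|m(i)|\le1$. For $a\in\{0,1\}$, set
$$r_h(i,a)=\frac12+\frac i{4H}-\frac{H-h}{4H}\,m(i)\in[0,1].$$
All other rewards are zero. The rewards do not depend on $\theta$.

Against a value function that increases along the ladder, $Q^\theta$ is a worst-case kernel. Backward induction thus gives
$$V_h^{\star,\sigma}(i)=\frac{H+1-h}H\Big(\frac H2+\frac i4\Big)>0.$$
Quitting is strictly suboptimal. At an active state, action $\theta_{h,i}$ is optimal, and action $1-\theta_{h,i}$ has Bellman gap $\frac{H-h}{4H}\Delta\tau$. For $h\le T$, this gap is at least $\Delta\tau/8$.

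**The batch dataset.** Let $\mu=8/(SC)$. The distribution $\rho^{\rm b}$ puts mass $\mu$ on each ladder state, $(H-1)\mu$ on each waiting state, and the remainder on the sink. This is possible because $(12T+1)H\mu\le4H^2/(SC)\le1$.

At step $h<H$, the behavior policy leaves a waiting state for the ladder with probability $1/(H-h)$, and otherwise stays. Exactly mass $\mu$ therefore enters each ladder state from its waiting state at every step.

On the ladder, the behavior policy plays actions $0$ and $1$ with probability $1/8$ each, and otherwise quits. Each ladder state has at most three ladder predecessors, so
$$\mu\le d_{h+1}^{\rm b}(i)\le\mu+\tfrac34\max_jd_h^{\rm b}(j),$$
where $j$ ranges over the ladder. By induction, $\mu\le d_h^{\rm b}(i)\le4\mu$. Hence
$$\frac1{SC}\le d_h^{\rm b}(i,a)\le\frac4{SC},\qquad a\in\{0,1\}.\tag{16}$$
Under every kernel in the uncertainty set, an optimal policy stays on the ladder and uses only actions $0$ and $1$. Thus $C^\star_{\rm rob}\le C$.

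#### B.2.2 Establishing the minimax lower bound

**Step 1: reduction to counting mistakes.** Replacing a quitting action by action $0$ cannot decrease a policy's value, so we may assume that $\widehat\pi$ never quits. For a state path, define
$$X=\sum_{h=1}^T\mathbf 1\{s_h\text{ is active}\}\,\widehat\pi_h(1-\theta_{h,s_h}\mid s_h)\in[0,T].$$
Let $Y$ be the mean of $X$ when $\widehat\pi$ is run under $Q^\theta$ from state $0$.

The robust value of $\widehat\pi$ is at most its value under $Q^\theta$, and the optimal value under $Q^\theta$ is $V^{\star,\sigma}$. Summing Bellman gaps along the path gives
$$V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)\ge\Delta\tau Y/8.\tag{17}$$

**Step 2: comparison with a fixed random walk.** Consider the reference chain that starts at $0$, moves from an active state $i$ to $i^-$ with probability $y$ and to $i^+$ otherwise, and stays at inactive states. Its law depends on neither $\theta$ nor the data.

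Each increment has conditional mean in $[-1,0]$ and conditional variance at most $\Delta^2y(1-y)\le4T$. By Kolmogorov's maximal inequality, its martingale part stays within $4T$ for $T$ steps with probability at least $3/4$. On that event, all of $s_1,\dots,s_T$ are active.

Under $\widehat\pi$ and $Q^\theta$, the probability of moving to $i^-$ lies in $[y-\tau,y]$. The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ between the one-step laws of the two chains is therefore at most
$$\min\Big\{2\tau,\ \frac{\tau^2}{y(1-y)}\Big\}\le\frac1{64T}.$$
To verify the inequality, note that $\tau\le\sqrt{w/T}/200$. Use the first term if $y(1-y)<1/T$, and the second otherwise.

The Hellinger affinity of the two path laws is thus at least $(1-\frac1{128T})^T\ge1-\frac1{128}$. Their total variation distance is at most $1/8$, so
$$Y\ge\mathbb E_{\rm ref}X-T/8.\tag{18}$$

**Step 3: testing the bits.** We apply Assouad's argument (Tsybakov, 2009, Chapter 2). If $\theta$ and $\theta'$ differ in one bit, the chain rule and (16) give
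$$\mathsf{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le4n\big(\mathsf{kl}(x,z)+\mathsf{kl}(z,x)\big)\le\frac{4n(z-x)^2}{x(1-z)}\le\frac4{90}.\tag{19}$$
By Pinsker's inequality, the total variation distance is at most $0.15$.

Draw $\theta$ uniformly. Then $\mathbb E\,\widehat\pi_h(1-\theta_{h,i}\mid i)\ge0.425$ for every $h$ and every active $i$. Since the reference chain is independent of $\theta$ and the data, (18) yields
$$\mathbb EY\ge0.425\cdot\tfrac34T-\tfrac18T\ge\tfrac3{16}T.$$
As $Y\le T$, we have $\mathbb P(Y\ge T/16)\ge1/8$. By (17), for some $\theta$ the suboptimality is at least $T\Delta\tau/128$ with probability at least $1/8$.

Now apply Lemma 2 to the pair $z-\xi<z$. Here
$$\beta=\frac{\xi y}z\ge\xi\ge\frac1{10\bar n\sqrt H},\qquad z-\xi\ge\frac{0.9}{\bar n},$$
so the logarithm in that lemma is $O(\Lambda)$. With (15) and $T\asymp H$, we obtain
$$T\Delta\tau\gtrsim\min\left\{H,\ \frac1\Lambda\sqrt{\frac{H^3J(z)}{\bar n}}\right\},\qquad J(z):=\frac{y^2(1-z)}{z\,[\,y(1-y)+1/H\,]}.\tag{20}$$

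In Steps 4 and 5 we assume $\sigma\le\log\frac1{2p}$ and make two choices of $z$.

**Step 4: suppressed favorable transitions.** Take $z=\min\{1-p,e^{-\sigma},1-1/H\}$. It is at least $\max\{2p,1/\bar n\}$, so it is admissible. We check that $J(z)\ge\Gamma/12$.

- If $z=e^{-\sigma}$, then $y=1$ and $J(z)=H(e^\sigma-1)\ge1$. Hence $J(z)\ge\Gamma/2$.
- If $z=1-1/H$, then $e^\sigma-1\le1/(H-1)$, so $\Gamma\le3$. Since $y\ge z$, we have $J(z)\ge z/2\ge1/4$.
- If $z=1-p$, then $Hp\ge1$ and $e^\sigma-1\le2p$, so $\Gamma\le3\min\{\kappa,Hp\}$. Since $1-y=p/\kappa$, we have $J(z)\ge\frac{zp}{p/\kappa+1/H}\ge\frac14\min\{\kappa,Hp\}$.

Suppose $\bar n>n$. Then either $\bar n=2$, or $\bar n=e^\sigma\ge2$. In the latter case $\kappa=\infty$ and $\Gamma\ge e^\sigma$. In both cases $\Gamma/\bar n\ge1/2$, so (20) is at least of order $H/\Lambda$ and the theorem follows.

We may therefore assume $\bar n=n$. Then (20) supplies the term $\Gamma/n$ in (1).

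**Step 5: inflated unfavorable transitions.** Take $z=\max\{2p,1/n\}$. It is at most $\min\{1/2,e^{-\sigma}\}$, so it is admissible. We have
$$\sigma=\mathsf{kl}(y,z)\le y\log(1/z)\le y\Lambda.$$
Consequently,
$$\frac{J(z)}n\ge\frac{\min\{y,Hy^2\}}{4nz}\ge\frac{\omega}{8\Lambda^2(1+np)}.$$
By (20), this supplies the second term in (1), with a total loss of $\Lambda^2$. Choosing the harder of the two families proves the theorem for $\sigma\le\log\frac1{2p}$.

**Step 6: the remaining uncertainty levels.** Suppose $\log\frac1{2p}<\sigma<\log\frac1p$ and $n\ge p^{-1}(1-pe^\sigma)^{-2}$. Then $\bar n=n$. The choice $z=e^{-\sigma}\in(p,1/2)$ is admissible, because
$$\xi\le(1-pe^\sigma)\sqrt{zp}\le z-p.$$
As in Step 4, $J(z)\ge\Gamma/2$. Moreover, $\Gamma\ge e^\sigma\ge1/(2p)$, so $\omega/(1+np)\le2\Gamma/n$. Thus (20) proves the theorem in this case as well. ∎

## C Analysis: discounted infinite-horizon RMDPs

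### C.1 Proof of Theorem 3

By Chernoff's inequality, (3) holds with $N$ in place of $K$ with probability at least $1-\delta/2$. Condition on such counts. The next states are then independent, and the hypotheses of Lemma 6 hold as in Appendix B.1.

By Lemma 4, $\widehat{\mathcal T}$ is a $\gamma$-contraction of $[0,H]^S$. Let $V_\infty$ be its fixed point, and write $V=V_M$ and $\eta=1/N$. The choice of $M$ gives
$$\|V-V_\infty\|_\infty\le\eta,\qquad\|\widehat{\mathcal T}V-V\|_\infty\le\eta.$$

**Step 1: leave-one-out analysis.** For a state $s$ and $\alpha\in[0,H]$, modify $\widehat{\mathcal T}$ by setting its output at $s$ equal to $\alpha$. The modified operator is again a contraction. Its fixed point $V^{s,\alpha}$ is independent of the samples drawn at $s$, and $V^{s,V_\infty(s)}=V_\infty$. Also,
$$\|V^{s,\alpha}-V^{s,\alpha'}\|_\infty\le\max\big\{|\alpha-\alpha'|,\ \gamma\|V^{s,\alpha}-V^{s,\alpha'}\|_\infty\big\},$$
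so $\alpha\mapsto V^{s,\alpha}$ is 1-Lipschitz.

Apply Lemma 6 at every pair $(s,a)$ to each $V^{s,\alpha}$ with $\alpha\in\eta\mathbb Z\cap[0,H]$. The total failure probability is at most $2S^2A(NH+1)e^{-\iota}\le\delta/2$. Outside this event, each state $s$ has a vector $W^s$ with $\|W^s-V\|_\infty\le2\eta$ for which Lemma 6 holds at the pairs $(s,a)$.

**Step 2: pessimism.** Both $R_P$ and $\widehat R$ are 1-Lipschitz. Lemma 6(i), applied to $W^s$, therefore gives
$$V(s)\le r(s,\widehat\pi(s))+\gamma R_{P^0_{s,\widehat\pi(s)}}(V)+5\eta.$$
Iterating the robust Bellman operator of $\widehat\pi$ yields $V\le V^{\widehat\pi,\sigma}+5H\eta$.

Let $Q_s$ be the minimizer from Lemma 6(ii) for $W^s$ at $(s,\pi^\star(s))$, and let $Q$ be the matrix with these rows. Define
$$b(s)=Q_sW^s-\widehat R_{s,\pi^\star(s)}(W^s)+5\eta\ge0.$$
With $r^\star(s)=r(s,\pi^\star(s))$, we have
$$V\ge r^\star+\gamma QV-b,\qquad V^{\star,\sigma}\le r^\star+\gamma QV^{\star,\sigma}.$$
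Put $d=(1-\gamma)\rho(I-\gamma Q)^{-1}$ and $E=H\langle d,b\rangle$. It follows that
$$V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)\le E+5H\eta.$$

**Step 3: bounding $E$.** Let $\mathsf v(s)=\operatorname{Var}_{Q_s}(V)$ and $\psi_s=\psi(N(s,\pi^\star(s)))$. We have $\psi_s\ge\eta$ and $\operatorname{Var}_{Q_s}(W^s)\le2\mathsf v(s)+8$. Thus (9) gives
$$b(s)\lesssim\sqrt{\psi_s(\mathsf v(s)+H)}+H\psi_s.$$
The derivation of (13) applies to $d$, so $\sum_sd(s)\psi_s\lesssim\psi(n)$.

Since $V-\gamma QV\ge-b$,
$$\gamma\mathsf v\le\gamma QV^2-(\gamma QV)^2\le(\gamma QV^2-V^2)+2H(V-\gamma QV+b).$$
For every vector $U$, we have $\langle d,U-\gamma QU\rangle=\langle\rho,U\rangle/H$. Hence $\gamma\langle d,\mathsf v\rangle\le2(H+E)$.

Since $\gamma\ge1/2$, Cauchy–Schwarz now yields (14). The extra term satisfies $5H\eta\le5H\psi(n)$, because $n\le N$. The main bound follows as in Step 4 of Appendix B.1.

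If $\sigma\ge\log(1/p)$, then $b(s)\le H\psi_0(N(s,\pi^\star(s)))+5\eta$. This gives the bound of order $H^2\iota/(np)$.

With a generative model, every count equals $n$, so concentrability is not needed. The event in Step 1 does not depend on $\rho$. The bounds therefore hold at all initial states simultaneously. ∎

### C.2 Proof of Theorem 4

**Construction.** Use the parameters and transitions of Appendix B.2.1, with one bit $\theta_i$ per active state and no waiting states. For $a\in\{0,1\}$, set
$$r(i,a)=\frac12+\frac i{4H}-\frac\gamma4\,m(i)\in[0,1],$$
and let all other rewards be zero.

The function equal to $H/2+i/4$ on the ladder and to zero elsewhere solves the robust Bellman optimality equation, with worst-case kernel $Q^\theta$. It therefore equals $V^{\star,\sigma}$. At an active state, action $1-\theta_i$ has Bellman gap $\gamma\Delta\tau/4$.

Let $d^{\rm b}(i,a)=1/(SC)$ for ladder states $i$ and $a\in\{0,1\}$, and put the remaining mass on the sink. This is possible because $2(12T+1)\le H\le SC$. It ensures $C^\star_{\rm rob}\le C$.

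**Establishing the lower bound.** Since $\gamma^T\ge1-T/H\ge1/2$, each mistake in the first $T$ steps costs at least $\Delta\tau/8$ after discounting. Thus (17) holds.

The comparison (18) is unchanged, since it involves only the first $T$ steps of the two chains.

Each pair affected by a bit has expected count $n$, both for the offline data and for the generative model. Thus (19) holds.

The rest of Appendix B.2.2 uses only (17)–(19), the reference chain and the choice of $z$. It therefore applies without change and proves the theorem. ∎
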